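\documentclass[twocolumn]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{stmaryrd}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\nm}{\mathrel{|}\joinrel\sim}
\newcommand{\Mod}[1]{\llbracket #1\rrbracket}
\newcommand{\dep}[1]{{=}(#1)}
\newcommand{\Fm}{\mathcal{L}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Cq}{\mathrm{C}}
\newcommand{\CPL}{\mathsf{CPL}}
\newcommand{\TPL}{\mathsf{TPL}}
\newcommand{\PDL}{\mathsf{PDL}}
\newcommand{\sysc}{^{\mathsf{c}}}
\newcommand{\cuml}{^{\mathsf{cuml}}}
\newcommand{\cstr}{^{\mathsf{cuml[str]}}}
\newcommand{\cas}{^{\mathsf{cuml[as]}}}
\newcommand{\SystemC}{\textit{System~C}}
\newcommand{\runin}[1]{\par\smallskip\noindent\textbf{#1}}

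\title{A Short Proof of the Representation Theorems for\\ Cumulative Propositional Dependence Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the representation theorems of Kontinen, Meier and Sauerwald for team-based logics over a finite set of variables. The theorems state that System~C, cumulative models and strong cumulative models yield the same entailment relations, both in propositional dependence logic and in propositional logic with team semantics. In the second logic, the same relations also arise from asymmetric models and from classical semantics. Our proof rests on one observation about System~C: among all formulas with the same non-monotonic consequences, a formula with the fewest models axiomatises these consequences. This replaces normal worlds, the derived rule And, and any appeal to expressive completeness or compactness. The central argument works in every logic with conjunction and finitely many interpretations.
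\end{abstract}

\section{Introduction}

An agent with incomplete information draws conclusions that it may later have to withdraw. If its information concerns dependencies within a collection of possibilities, then team semantics is a natural base for such reasoning. A representation theorem tells us that two descriptions of the agent, one by inference rules and one by preferences among states, agree. This paper is about how little is needed to prove such a theorem.

Building on Gabbay (1984), Kraus, Lehmann, and Magidor (1990) (KLM) proved that, over classical logic, the rules of {\SystemC} describe exactly the relations induced by cumulative models. Sauerwald, Meier, and Kontinen (2025) brought this style of reasoning to dependence logic, and Kontinen, Meier, and Sauerwald (2026) (KMS) obtained the representation theorems for the team-based setting.

The established way to build a model for a relation $\nm$ starts from the \emph{normal worlds} of a formula $\varphi$, i.e., the interpretations that satisfy all $\psi$ with $\varphi\nm\psi$. One proves that no further formula holds in all of these worlds. Then one takes a quotient of the language and checks that labels and preferences are well defined on it. For the first step, KLM use compactness and the rule And (consequences are closed under conjunction), which has to be derived in {\SystemC} beforehand. Ding et al.\ (2024) follow this route in a lattice-based logic without negation and implication. KMS obtain the first step from a three-part lemma on closure operators, whose proof invokes the expressive completeness of propositional dependence logic (Yang 2014). For abstract compact logics, Freund and Lehmann (1993) extend cumulative inference to infinite sets of premises and represent the extension.

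\runin{Contributions.}
We replace the normal worlds and the quotient by a single choice. Among the formulas that have the same consequences as $\varphi$, take one, $\varphi^*$, with the fewest models. Conjoining a consequence to $\varphi^*$ does not change its consequences, so it cannot remove a model. Hence $\varphi^*$ logically entails all its consequences, and the formulas $\varphi^*$ can serve as states, each labelled by its own models. This proves both theorems of KMS in full. As in their paper, the set of variables is finite.
\begin{description}
\item[Dependence logic:] {\SystemC}, cumulative models and strong cumulative models give the same entailment relations (Theorem~\ref{thm:pdl}).
\item[Propositional logic with team semantics:] The same holds, and these relations are also those given by asymmetric models and those obtained over classical semantics (Theorem~\ref{thm:tpl}).
\end{description}
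No result from the literature is assumed, not even the theorem of KLM.

What is new is the choice of $\varphi^*$ and the proof of Lemma~\ref{lem:core}. The joint reading of Cut and Cautious Monotonicity, the soundness argument, the preference relation and the reason for its asymmetry go back to KLM. We write the relation in a form close to that of Lehmann (2002, Definition~10), and states that are their own labels appear in Moinard (2002). A related device is used by Lehmann (2021), who groups the sets on which a choice function agrees and represents each group by its fixed point. There the choice function is given, whereas here it has to be extracted from the rules.

\section{Preliminaries}

We adopt the definitions of KMS. Throughout, $N$ is a non-empty finite set of propositional variables. The formulas of $\mathrm{PL}(N)$ are built from $\bot$, $\top$ and the literals $p,\neg p$ ($p\in N$) by $\land$ and $\lor$.

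\runin{Classical Propositional Logic ($\CPL$).}
In $\CPL_N$, these formulas are evaluated as usual on valuations $v\colon N\to\{0,1\}$. The valuations that satisfy $\varphi$ form the set $\Mod{\varphi}^c$.

\runin{Propositional Logic with Team Semantics ($\TPL$).}
In $\TPL_N$, the same formulas are evaluated on \emph{teams}, i.e., sets of valuations. A team satisfies a literal if all its members do. Every team satisfies $\top$, and only the empty team satisfies $\bot$. A team satisfies $\varphi\land\psi$ if it satisfies both conjuncts. It satisfies $\varphi\lor\psi$ if it is the union of a team satisfying $\varphi$ and a team satisfying $\psi$. Induction on $\varphi\in\mathrm{PL}(N)$ gives the well-known \emph{flatness} property
\begin{equation}
X\models\varphi \iff X\subseteq\Mod{\varphi}^c. \tag{Flat}\label{eq:flat}
\end{equation}
For $\lor$, note that $X\subseteq A\cup B$ holds exactly when $X$ is the union of a subset of $A$ and a subset of $B$. The other cases are immediate.

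\runin{Propositional Dependence Logic ($\PDL$).}
The logic $\PDL_N$ extends $\TPL_N$ by atoms $\dep{\vec a,b}$ over $N$ (see Yang and V\"a\"an\"anen 2016). Such an atom holds in a team if any two members that agree on the tuple $\vec a$ also agree on $b$. If $\vec a$ is empty, we write $\dep{b}$.

\runin{Generic View on Logics.}
For us, a \emph{logic} consists of a set $\Fm$ of formulas, a set $\Omega$ of interpretations, and a set $\Mod{\varphi}\subseteq\Omega$ of models for each $\varphi\in\Fm$. We write $\varphi\models\psi$ for $\Mod{\varphi}\subseteq\Mod{\psi}$, and $\varphi\equiv\psi$ for $\Mod{\varphi}=\Mod{\psi}$. The logic \emph{has conjunction} if there is an operation $\land$ on $\Fm$ with
\[
\Mod{\varphi\land\psi}=\Mod{\varphi}\cap\Mod{\psi}.
\]
Each of $\CPL_N$, $\TPL_N$ and $\PDL_N$ has conjunction and finitely many interpretations. These are the valuations in the first case and the teams in the other two.

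\section{{\SystemC} and Cumulative Models}

An \emph{entailment relation} is a relation ${\nm}\subseteq\Fm\times\Fm$ under which equivalent formulas have the same consequences. The set of consequences of $\varphi$ is
\[
\Cq(\varphi)=\{\,\psi\mid\varphi\nm\psi\,\}.
\]

\runin{\SystemC.}
The relation $\nm$ \emph{satisfies} {\SystemC} if the following hold for all formulas:
\begin{align}
&\varphi\nm\varphi, \tag{Ref}\\
&\varphi\equiv\psi \text{ and } \varphi\nm\gamma \ \text{ imply }\ \psi\nm\gamma, \tag{LLE}\\
&\varphi\nm\psi \text{ and } \psi\models\gamma \ \text{ imply }\ \varphi\nm\gamma, \tag{RW}\\
&\varphi\nm\psi \text{ and } \varphi\land\psi\nm\gamma \ \text{ imply }\ \varphi\nm\gamma, \tag{Cut}\\
&\varphi\nm\psi \text{ and } \varphi\nm\gamma \ \text{ imply }\ \varphi\land\psi\nm\gamma. \tag{CM}
\end{align}
The last two rules are just the two inclusions in
\begin{equation}
\varphi\nm\psi \ \text{ implies }\ \Cq(\varphi\land\psi)=\Cq(\varphi). \tag{Cuml}\label{eq:cuml}
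\end{equation}

\runin{Relational Models.}
A \emph{relational model} $\mathbb{M}=\langle\St,\ell,R\rangle$ consists of a set $\St$ of states, a labelling $\ell\colon\St\to\mathcal{P}(\Omega)$ and a binary relation $R$ on $\St$. As in KMS, labels may be empty. We say that $s$ \emph{precedes} $t$ if $s\mathrel{R}t$. For $A\subseteq\St$, the set $\min(A,R)$ consists of those states of $A$ that no state of $A$ precedes. The set $A$ is \emph{smooth} if each of its other states is preceded by a state of $\min(A,R)$. We put
\[
\St(\varphi)=\{\,s\in\St\mid\ell(s)\subseteq\Mod{\varphi}\,\}.
\]

\begin{definition}\label{def:cumulative}
A relational model is \emph{cumulative} if every set $\St(\varphi)$ is smooth. It is \emph{strong cumulative} if, in addition, $R$ is asymmetric and every set $\min(\St(\varphi),R)$ is a singleton.
\end{definition}

\begin{definition}\label{def:induced}
The relation \emph{induced} by $\mathbb{M}$ holds between $\varphi$ and $\psi$ if all interpretations in the labels of the minimal states of $\St(\varphi)$ are models of $\psi$. In symbols,
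\[
\varphi\nm_{\mathbb{M}}\psi \iff \min(\St(\varphi),R)\subseteq\St(\psi).
\]
\end{definition}

\runin{Classes of Entailment Relations.}
Let $\mathsf{L}$ be $\CPL$, $\TPL$ or $\PDL$. The class $\mathsf{L}\sysc$ collects the entailment relations of the logics $\mathsf{L}_N$ that satisfy {\SystemC}. The classes $\mathsf{L}\cuml$ and $\mathsf{L}\cstr$ collect those induced by cumulative and by strong cumulative models, respectively.

\section{Representation Theorems}

All three logics are covered by one statement.

\begin{theorem}\label{thm:generic}
In a logic with conjunction and finitely many interpretations, the following are equivalent for an entailment relation $\nm$:
\begin{enumerate}
\item[(a)] $\nm$ is induced by a cumulative model.
\item[(b)] $\nm$ satisfies {\SystemC}.
\item[(c)] $\nm$ is induced by a strong cumulative model.
\end{enumerate}
\end{theorem}

\subsection{Propositional Dependence Logic}

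For the logics $\PDL_N$, Theorem~\ref{thm:generic} is the main result of KMS.

\begin{theorem}[KMS 2026, Theorem~9]\label{thm:pdl}
\[
\PDL\cuml=\PDL\cstr=\PDL\sysc.
\]
\end{theorem}

Teams play no role in the argument, so we prove Theorem~\ref{thm:generic} directly. Fix a logic with conjunction and finitely many interpretations. We begin with the standard soundness argument.

\begin{proposition}\label{prop:sound}
The relation induced by a cumulative model $\mathbb{C}=\langle\St,\ell,R\rangle$ satisfies {\SystemC}.
\end{proposition}
\begin{proof}
(Ref) holds because $\min(\St(\varphi),R)\subseteq\St(\varphi)$. (LLE) and (RW) hold because $\varphi\models\psi$ implies $\St(\varphi)\subseteq\St(\psi)$.

For \eqref{eq:cuml}, let $\varphi\nm_{\mathbb{C}}\psi$. Put $A=\St(\varphi)$ and $B=\St(\varphi\land\psi)=A\cap\St(\psi)$, so that $\min(A,R)\subseteq B\subseteq A$. The states of $\min(A,R)$ remain minimal in $B$. By smoothness of $A$, every other state of $B$ is preceded by one of them. Thus $\min(B,R)=\min(A,R)$, and $\varphi\land\psi$ has the same consequences as $\varphi$.
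\end{proof}

For the converse, let $\nm$ satisfy {\SystemC}.

\begin{definition}\label{def:core}
For each set $T\in\{\,\Cq(\varphi)\mid\varphi\in\Fm\,\}$, fix one formula with the fewest models among all formulas $\theta$ with $\Cq(\theta)=T$. The formula fixed for $\Cq(\varphi)$ is called the \emph{core} of $\varphi$ and is denoted by $\varphi^*$.
\end{definition}

By this definition, $\Cq(\varphi^*)=\Cq(\varphi)$, and formulas with the same consequences have the same core. The next lemma takes over the role of Lemma~11 and Theorem~12 of KMS.

\begin{lemma}[Core Lemma]\label{lem:core}
For all formulas $\varphi$ and $\psi$, we have $\varphi\nm\psi$ if and only if $\varphi^*\models\psi$.
\end{lemma}
\begin{proof}
If $\varphi^*\models\psi$, then (Ref) and (RW) give $\psi\in\Cq(\varphi^*)=\Cq(\varphi)$. Conversely, let $\psi\in\Cq(\varphi)=\Cq(\varphi^*)$. By \eqref{eq:cuml}, the formula $\varphi^*\land\psi$ has the same consequences as $\varphi^*$, and hence at least as many models. Since $\Mod{\varphi^*}$ is finite, this forces $\varphi^*\models\psi$.
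\end{proof}

We take the cores as states, label each by its own models, and let $\varphi^*$ precede all other states that satisfy $\varphi$. Formally, $\mathbb{C}=\langle\St,\ell,R\rangle$ is given by
\begin{align*}
\St&=\{\,\varphi^*\mid\varphi\in\Fm\,\},\qquad \ell(\sigma)=\Mod{\sigma},\\
R&=\{\,(\varphi^*,\sigma)\mid\varphi\in\Fm,\ \sigma\in\St(\varphi),\ \sigma\neq\varphi^*\,\}.
\end{align*}
With this labelling, $\St(\varphi)=\{\,\sigma\in\St\mid\sigma\models\varphi\,\}$.

\begin{proposition}\label{prop:complete}
$\mathbb{C}$ is a strong cumulative model that induces $\nm$.
\end{proposition}
\begin{proof}
Suppose that two states precede each other. By the definition of $R$, they are distinct and can be written as $\varphi^*$ and $\psi^*$ with $\psi^*\models\varphi$ and $\varphi^*\models\psi$. Lemma~\ref{lem:core} gives $\psi\nm\varphi$ and $\varphi\nm\psi$. By \eqref{eq:cuml} and (LLE),
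\[
\Cq(\varphi)=\Cq(\varphi\land\psi)=\Cq(\psi\land\varphi)=\Cq(\psi).
\]
Thus $\varphi^*=\psi^*$, a contradiction. So $R$ is asymmetric.

Now let $\varphi$ be any formula. By (Ref) and Lemma~\ref{lem:core}, the state $\varphi^*$ lies in $\St(\varphi)$. It precedes every other state of $\St(\varphi)$ and, by asymmetry, no state of $\St(\varphi)$ precedes it. Hence $\St(\varphi)$ is smooth and $\min(\St(\varphi),R)=\{\varphi^*\}$. In particular, $\varphi\nm_{\mathbb{C}}\psi$ means $\varphi^*\models\psi$, which is equivalent to $\varphi\nm\psi$ by Lemma~\ref{lem:core}.
\end{proof}

Propositions~\ref{prop:sound} and~\ref{prop:complete} give (a)$\Rightarrow$(b)$\Rightarrow$(c) in Theorem~\ref{thm:generic}, and (c)$\Rightarrow$(a) holds by definition. This proves Theorems~\ref{thm:generic} and~\ref{thm:pdl}.

\begin{example}
Up to equivalence, $\PDL_{\{p\}}$ has the five formulas $\bot$, $\neg p$, $p$, $\dep{p}$ and $\top$, with $1$, $2$, $2$, $3$ and $4$ models. Consider an agent who assumes $p$ whenever possible. It draws the logical consequences of $p$ from each of the last three formulas, and it draws only logical consequences from the first two. As cores we can take $p$, $\neg p$ and $\bot$, and $R$ is the linear order that lists them in this sequence.
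\end{example}

\subsection{Propositional Logic with Team-based Semantics}

The second theorem of KMS involves one more kind of model.

\begin{definition}
A cumulative model $\langle\St,\ell,R\rangle$ is an \emph{asymmetric model} if $R$ is asymmetric and every label is a singleton.
\end{definition}

Let $\TPL\cas$ be the class of relations induced by asymmetric models for the logics $\TPL_N$.

\begin{theorem}[KMS 2026, Theorem~15]\label{thm:tpl}
For all $\mathsf{x},\mathsf{y}\in\{\mathsf{cuml},\mathsf{cuml[str]},\mathsf{c}\}$,
\[
\TPL\cas=\TPL^{\mathsf{x}}=\CPL^{\mathsf{y}}.
\]
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:generic}, the classes $\TPL^{\mathsf{x}}$ and $\CPL^{\mathsf{y}}$ do not depend on $\mathsf{x}$ and $\mathsf{y}$. By \eqref{eq:flat}, the statement $\varphi\models\psi$ means the same in $\TPL_N$ and in $\CPL_N$. Hence $\TPL\sysc=\CPL\sysc$.

Asymmetric models are cumulative, so it remains to show $\TPL\sysc\subseteq\TPL\cas$. Take the model of Proposition~\ref{prop:complete}, and replace the label of each state $\sigma$ by the singleton $\{\Mod{\sigma}^c\}$. By \eqref{eq:flat}, the team $\Mod{\sigma}^c$ satisfies $\varphi$ exactly when $\sigma\models\varphi$. So the sets $\St(\varphi)$ do not change. Definitions~\ref{def:cumulative} and~\ref{def:induced} refer only to these sets and to $R$. The result is therefore an asymmetric model that induces the same relation.
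\end{proof}

\section{Conclusion}

We derived both representation theorems of KMS from one minimal choice. In hindsight, Lemma~\ref{lem:core} shows that the models of $\varphi^*$ are the normal worlds of $\varphi$, and our model is a copy of the canonical model of KMS. The saving lies in how it is reached. The earlier proofs start from the set of all consequences of $\varphi$ and must show that it is logically closed. We start from a single formula, so there is no set of teams to be defined and no family of consequences to be conjoined. For the same reason, Theorem~\ref{thm:generic} applies to any propositional team logic with conjunction over a finite set of variables, whether or not it is downward closed.

Our argument does not cover infinite signatures, which the compactness arguments of KLM and of Ding et al.\ (2024) do cover in their settings. Finiteness cannot simply be deleted from Theorem~\ref{thm:generic}. To see this, let $\Omega=\mathbb{N}$, and let the formulas be $\emptyset$ and the final segments $[n,\infty)$, each being its own set of models. Put $\varphi\nm\psi$ if $\varphi=\emptyset$ or $\psi\neq\emptyset$. This relation satisfies {\SystemC}: (Ref), (LLE) and (RW) are clear, and if $\varphi\nm\psi$, then $\varphi\cap\psi$ is empty exactly when $\varphi$ is. However, the final segments have empty intersection. So a relational model that yields $\mathbb{N}\nm[n,\infty)$ for all $n$ also yields $\mathbb{N}\nm\emptyset$, and hence does not induce $\nm$.

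\section*{References}
{\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Numbers of cited statements refer to the arXiv versions.

Ding, Y.; Manoorkar, K.; Switrayni, N.~W.; and Wang, R. 2024. Defeasible reasoning on concepts. arXiv:2409.04887.

Freund, M., and Lehmann, D. 1993. Nonmonotonic inference operations. \emph{Bulletin of the IGPL} 1(1):23--68. arXiv:cs/0202031.

Gabbay, D.~M. 1984. Theoretical foundations for non-monotonic reasoning in expert systems. In \emph{Logics and Models of Concurrent Systems}, 439--457. Springer.

Kontinen, J.; Meier, A.; and Sauerwald, K. 2026. Representation theorems for cumulative propositional dependence logics. In \emph{Proceedings of KR 2026}. arXiv:2602.21360.

Kraus, S.; Lehmann, D.; and Magidor, M. 1990. Nonmonotonic reasoning, preferential models and cumulative logics. \emph{Artificial Intelligence} 44(1--2):167--207. arXiv:cs/0202021.

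Lehmann, D. 2002. Connectives in quantum and other cumulative logics. arXiv:cs/0205079.

Lehmann, D. 2021. Representing choice functions by a total hyper-order. arXiv:2107.02798.

Moinard, Y. 2002. Linking Makinson and Kraus-Lehmann-Magidor preferential entailments. arXiv:cs/0208017.

Sauerwald, K.; Meier, A.; and Kontinen, J. 2025. On the complexity and properties of preferential propositional dependence logic. In \emph{Proceedings of KR 2025}, 523--533.

Yang, F. 2014. \emph{On Extensions and Variants of Dependence Logic}. Ph.D. dissertation, University of Helsinki.

Yang, F., and V\"a\"an\"anen, J. 2016. Propositional logics of dependence. \emph{Annals of Pure and Applied Logic} 167(7):557--589.
\par}

\end{document}
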